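# Lossless Sub-Nyquist Radar off the Doppler Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**—Doppler focusing suggests that the sampling rate of a pulse-Doppler radar should depend on the largest number $s$ of targets in one focus zone, rather than on the total number of targets. When Doppler frequencies lie on the DFT grid this is exact, and $2s$ Fourier coefficients per pulse suffice. We ask whether it remains exact off the grid, where every target leaks into the other zones. For Fourier coefficients it does not: even for $s=1$, their number must grow with bandwidth when the pulse train is long. For a mixing front end it does. We prove that almost every fixed bank of $10s$ mixers determines the entire Nyquist-rate signal of every such scene. This holds for any bandwidth and any number of pulses, with no assumption on target separation or dynamic range. About $4s$ mixers are necessary. We also show that $K$ channels and $P$ pulses of sufficient bandwidth identify all scenes with up to about $KP/4$ targets, provided few targets share a delay or a Doppler frequency. The constant $1/4$ is sharp for generic front ends. Earlier guarantees that need neither separation nor generic targets scale as $K+P$.

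## I. Introduction

We study how many samples per pulse a radar must take when its targets are numerous but spread out in Doppler. The setting is that of Bar-Ilan and Eldar [1]. The radar transmits $P$ equally spaced pulses toward $L$ point targets. A fixed analog front end extracts $K$ samples ("Xamples") from each echo, in place of the $N$ samples dictated by the Nyquist rate.

It is shown in [1] that recovering every scene requires both $K\ge 2L$ and $P\ge 2L$. The scenes that force these bounds have all their targets at one Doppler frequency, or all at one delay. The Doppler focusing method of the same paper suggests a much lower rate for other scenes, since it approximately splits the problem into $P$ focus zones and treats each zone by itself. Our question is whether this approximation reflects an exact sampling theorem: *is the required number of Xamples per pulse governed by the most crowded focus zone?*

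Existing results do not settle this. Guarantees that allow arbitrarily close targets need $K$ or $P$ of order $L$ when delays and Doppler frequencies are distinct [1], [3]–[7]. Guarantees for many more targets assume a generic scene [8], a separation dictated by the sampled band [9], or a grid [10]. The difficulty is leakage. With no bound on separation or dynamic range, sidelobes from other zones cannot be treated as small.

Our approach avoids estimating sidelobes. If an ambiguity survives all small perturbations of the front end, then we can differentiate it with respect to the front end. The derivatives lie in a small shift-invariant space, and this forces the ambiguous signal to have a short annihilating filter along the pulses. A factor of that filter acts as a focusing window and produces an exact one-dimensional problem.

Let $a$ and $b$ bound the number of targets with exactly the same Doppler frequency and exactly the same delay, respectively. We obtain the following.

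1. **Lossless sampling** – If $K\ge 3a+8L/P$, then a generic front end distinguishes any two scenes that Nyquist-rate sampling distinguishes. With at most $s$ targets per focus zone, $K=10s$ suffices.
2. **Exchange of channels and pulses** – If $N\ge2L$, $K\ge3a$ and $K(P-2b)\ge4L$, then the targets themselves are determined. The constant $4$ is sharp for generic front ends.
3. **Optimal rate** – Every lossless sub-Nyquist front end has $K\ge2a$ and $K+1>4L/(P+2)$.
4. **Need for mixing** – With one target per zone, a lossless proper subset of the Fourier coefficients has at least $\log_4\min(N,P)$ elements, and more than $P$ if it is consecutive.

These are noiseless uniqueness results. We do not provide an efficient recovery algorithm or a noise analysis.

Section II gives the model and Section III recalls Doppler focusing. Section IV develops exact focusing, which Section V applies to recovery. Lower bounds appear in Section VI, and Section VII compares the results with earlier work.

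Vectors and matrices are set in boldface, $j=\sqrt{-1}$, and a bar denotes conjugation. We write $\mathbf 1_i$ for the $i$th standard basis vector and $[\mathbf x;\mathbf y]$ for vertical stacking. A filter $(q_0,\dots,q_R)$ is identified with $q(z)=\sum_iq_iz^i$, and its end taps may be zero.

## II. Radar Model

Let $\tau$ be the pulse repetition interval. Target $\ell$ has amplitude $\alpha_\ell$, delay $\tau_\ell$ and Doppler frequency $\nu_\ell$. Put
$$w_\ell=e^{-j2\pi\tau_\ell/\tau},\qquad z_\ell=e^{-j\nu_\ell\tau}.$$
In the model of [1], the $k$th Fourier coefficient of echo $p$ is $\tau^{-1}H(2\pi k/\tau)\sum_\ell\alpha_\ell z_\ell^pw_\ell^k$, where $H$ is the pulse spectrum. We assume the following.

- **A1.** The band consists of $N$ consecutive Fourier coefficients, at which $H\neq0$.
- **A2.** A *scene* is a finite set of targets with nonzero amplitudes and distinct positions $(w_\ell,z_\ell)$. Both $w_\ell$ and $z_\ell$ may lie anywhere on the unit circle.
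- **A3.** The front end is linear and is the same for all pulses.

After dividing by the known factors and shifting the index $k$, we obtain the *Nyquist data*
$$\mathbf c_p=\sum_\ell\alpha_\ell z_\ell^p\,\mathbf v(w_\ell),\qquad 0\le p<P,\tag{1}$$
where $\mathbf v(w)=[1,w,\dots,w^{N-1}]^T$. The Xamples are
$$\mathbf y_p=\mathbf G\mathbf c_p,\qquad \mathbf G\in\mathbb C^{K\times N}.\tag{2}$$
Each row of $\mathbf G$ is realized by mixing with a $\tau$-periodic waveform and integrating, as in [2]. Sampling a set $\kappa$ of Fourier coefficients, as in [1], corresponds to choosing rows of the identity matrix.

Let $\mathcal S(L,a)$, with $1\le a\le L$, be the class of scenes with at most $L$ targets, at most $a$ of which share any Doppler frequency. Let $\mathcal S(L,a,b)$, with $b\geq 1$, be the subclass in which at most $b$ targets share any delay.

We call $\mathbf G$ *lossless* on a class if any two scenes in it with equal Xamples have equal Nyquist data. Equal scenes cannot be demanded in general, because $P+1$ targets at one delay can cancel even at the Nyquist rate. A *null scene* is a scene whose Xamples all vanish. Two scenes have equal Xamples exactly when their difference, formed by subtracting amplitudes at each position, is null.

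A statement holds for *generic* $\mathbf G$ if it holds outside a set of Lebesgue measure zero. Unless noted otherwise, this set does not depend on the scene. By taking a countable union, it can also be made independent of $P$, $L$, $a$ and $b$.

## III. Doppler Focusing On and Off the Grid

Focusing at a point $\zeta$ of the unit circle forms
$$\sum_{p=0}^{P-1}\zeta^{-p}\mathbf y_p=\mathbf G\sum_\ell\alpha_\ell\Big(\sum_{p=0}^{P-1}(z_\ell/\zeta)^p\Big)\mathbf v(w_\ell).\tag{3}$$
The inner sum is large when $z_\ell$ is in the *focus zone* of $\zeta$, the half-open arc of length $2\pi/P$ centered there. Let $\mathcal F(s)$ be the class of scenes with at most $s$ targets in every such arc. Then
$$\mathcal F(s)\subset\mathcal S(sP,s).$$

Suppose that $\zeta$ and all the $z_\ell$ are $P$th roots of unity. The inner sum then vanishes unless $z_\ell=\zeta$, so (3) contains at most $s$ delays. Hence $2s$ consecutive Fourier coefficients determine the scene, by the argument of [1, Theorem 3]. Off the grid, all $sP$ targets may contribute to (3).

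## IV. Exact Focusing

We now show that the Nyquist data of a null scene can nevertheless be focused exactly, with a window that depends on the scene.

We use the following standard facts on semialgebraic sets [11], identifying $\mathbb C$ with $\mathbb R^2$.

- Projections preserve semialgebraicity and do not increase dimension.
- If a projection has image of dimension at most $d$ and fibers of dimension at most $d'$, then its domain has dimension at most $d+d'$.
- A semialgebraic set of positive measure has an interior point.
- A semialgebraic surjection onto a nonempty open set has a semialgebraic right inverse, which is $C^1$ on a nonempty open subset.

### A. A Short Annihilating Filter

For $R<P$, a filter $(q_0,\dots,q_R)$ *annihilates* the Nyquist data if
$$\sum_{i=0}^Rq_i\mathbf c_{p+i}=\mathbf 0,\qquad 0\le p<P-R.\tag{4}$$
The usual annihilating filter of $n$ targets has degree $n$. For null scenes the degree drops by a factor of $K/2$.

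**Lemma 1.** *Let $R=\lfloor 2n/K\rfloor<P$. For generic $\mathbf G$, the Nyquist data of every null scene with at most $n$ targets are annihilated by a nonzero filter $(q_0,\dots,q_R)$. The same holds for null scenes obtained by adding at most $n$ targets to a fixed scene $X_0$, with an exceptional set that depends on $X_0$.*

*Proof.* We prove the second statement, which includes the first. Parametrize the added targets by $\theta=(\alpha_\ell,w_\ell,z_\ell)_{\ell=1}^n$, allowing zero amplitudes and repeated positions. Let $\mathcal W(\theta)\subset\mathbb C^{R+1}$ be the span of the windows
$$(\mathbf c_p[k],\dots,\mathbf c_{p+R}[k]),\qquad 0\le p<P-R,\quad 0\le k<N.$$
A nonzero filter satisfying (4) exists unless $\mathcal W(\theta)=\mathbb C^{R+1}$.

The pairs $(\mathbf G,\theta)$ with vanishing Xamples and $\mathcal W(\theta)=\mathbb C^{R+1}$ form a semialgebraic set. Suppose its projection to $\mathbf G$ has positive measure. Then on some open set of front ends we can choose such a $\theta$ as a $C^1$ function of $\mathbf G$.

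Fix $\mathbf G$ in this open set, and write locally $w_\ell=e^{j\phi_\ell}$ and $z_\ell=e^{j\psi_\ell}$. Put
$$\mathbf g_\ell=\mathbf G\mathbf v(w_\ell),\qquad \mathbf d_\ell=j\alpha_\ell w_\ell\mathbf G\mathbf v'(w_\ell).$$
Differentiating $\mathbf G\mathbf c_p=\mathbf 0$ in an arbitrary direction $\mathbf E\in\mathbb C^{K\times N}$ gives
$$\mathbf E\mathbf c_p=-\sum_{\ell=1}^n z_\ell^p\big(\dot\alpha_\ell\mathbf g_\ell+\dot\phi_\ell\mathbf d_\ell+j\dot\psi_\ell\,p\,\alpha_\ell\mathbf g_\ell\big)\tag{5}$$
for $0\le p<P$, where $\dot\phi_\ell$ and $\dot\psi_\ell$ are real. Replace $p$ by $P-1-p$ and conjugate. With $\omega_\ell=z_\ell^{1-P}$, this yields
$$\overline{\mathbf E\mathbf c_{P-1-p}}=-\sum_{\ell=1}^n z_\ell^p\omega_\ell\big(\overline{\dot\alpha_\ell}\,\bar{\mathbf g}_\ell+\dot\phi_\ell\bar{\mathbf d}_\ell+j\dot\psi_\ell(p+1-P)\bar\alpha_\ell\bar{\mathbf g}_\ell\big).\tag{6}$$

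Let $\mathcal T$ be the complex span of the following $4n$ sequences, defined for all $p\in\mathbb Z$ with values in $\mathbb C^{2K}$:
$$z_\ell^p[\mathbf g_\ell;\mathbf 0],\quad z_\ell^p[\mathbf 0;\bar{\mathbf g}_\ell],\quad z_\ell^p[\mathbf d_\ell;\omega_\ell\bar{\mathbf d}_\ell],\quad p\,z_\ell^p[\alpha_\ell\mathbf g_\ell;\omega_\ell\bar\alpha_\ell\bar{\mathbf g}_\ell].$$
This space does not depend on $\mathbf E$. It is shift invariant, since a shift rescales the first three sequences and turns the fourth into a combination of itself and the first two.

By (5) and (6), the sequence $[\mathbf E\mathbf c_p;\overline{\mathbf E\mathbf c_{P-1-p}}]$ agrees on $0\le p<P$ with a member of $\mathcal T$. Apply this to both $\mathbf E$ and $j\mathbf E$ and take complex combinations. It follows that each of
$$[\mathbf E\mathbf c_p;\mathbf 0],\qquad[\mathbf 0;\overline{\mathbf E\mathbf c_{P-1-p}}]\tag{7}$$
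also agrees there with a member of $\mathcal T$.

Let $\mathcal T_R\subset\mathbb C^{2K\times(R+1)}$ consist of the restrictions of members of $\mathcal T$ to $0\le p\le R$. By shift invariance, it contains every window of length $R+1$ of the sequences (7).

Now take $\mathbf E=\mathbf 1_i\mathbf 1_k^T$ and vary $k$. The windows of the first sequence in (7) are supported on row $i$, where they span $\mathcal W(\theta)=\mathbb C^{R+1}$. The windows of the second are supported on row $K+i$. They are the conjugate reversals of the former, so they also span $\mathbb C^{R+1}$. Thus $\mathcal T_R$ is the whole matrix space, and
$$2K(R+1)\le\dim\mathcal T\le4n.$$
This contradicts $R+1>2n/K$. ∎

### B. Focusing on a Single Frequency

Let $\mathcal V(m,D)$ be the set of $\mathbf u\in\mathbb C^N$ for which there is a nonzero polynomial
$$\sum_{i=0}^{m+D}t_iw^i=U(w)\prod_{i=1}^m(w-\xi_i),\qquad \deg U\le D,\quad|\xi_i|=1,\tag{8}$$
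satisfying
$$\sum_{i=0}^{m+D}t_i\mathbf u[k+i]=0,\qquad 0\le k<N-m-D.\tag{9}$$
Any combination of $m$ vectors $\mathbf v(w)$ with $|w|=1$ lies in $\mathcal V(m,0)$. In the next lemma, the $\xi_i$ describe the targets exactly in focus, and $U$ accounts for the leakage of all the others.

**Lemma 2.** *Consider a scene with at most $n$ targets, at most $m$ of which share any Doppler frequency. Suppose its Nyquist data are not all zero and are annihilated by a nonzero filter $(q_0,\dots,q_R)$ with $R<P$. Then the span of $\mathbf c_0,\dots,\mathbf c_{P-1}$ contains a nonzero vector of $\mathcal V(m,D)$, where*
$$D=\Big\lfloor\frac{n}{P-R+1}\Big\rfloor.$$

*Proof.* Take a shortest nonzero annihilating filter $(q_0,\dots,q_r)$. Then $1\le r\le R$. Factor it as
$$q(z)=(\gamma z-\beta)f(z),\qquad\deg f\le r-1,\quad(\beta,\gamma)\ne(0,0),$$
taking $\gamma=0$ if $q_r=0$. Let $M=P-r$ and define
$$\tilde{\mathbf c}_p=\sum_{i=0}^{r-1}f_i\mathbf c_{p+i}=\sum_\ell\alpha_\ell f(z_\ell)z_\ell^p\mathbf v(w_\ell),\qquad0\le p\le M.$$
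These vectors are not all zero, by minimality of $r$. They satisfy $\gamma\tilde{\mathbf c}_{p+1}=\beta\tilde{\mathbf c}_p$ for $0\le p<M$. Therefore, with $0^0=1$,
$$\tilde{\mathbf c}_p=\beta^p\gamma^{M-p}\mathbf u\tag{10}$$
for a nonzero $\mathbf u$ in the span of the Nyquist data.

Since $(M+1)(D+1)>n$, there is a nonzero polynomial
$$A(z,w)=\sum_{p=0}^MA_p(w)z^p,\qquad\deg A_p\le D,$$
that vanishes at every target with $\gamma z_\ell\neq\beta$. We can arrange that
$$U(w)=\sum_{p=0}^M\beta^p\gamma^{M-p}A_p(w)$$
is not the zero polynomial. If $\gamma\neq0$, divide $A$ by the largest power of $\gamma z-\beta$ that divides it. If $\gamma=0$, multiply $A$ by a power of $z$ so that its degree in $z$ is exactly $M$. Both operations preserve the required zeros.

At most $m$ targets satisfy $\gamma z_\ell=\beta$. Let $\xi_1,\dots,\xi_m$ be their values $w_\ell$, padded with ones if necessary. Then
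$$C(z,w)=A(z,w)\prod_{i=1}^m(w-\xi_i)=\sum_{p,i}C_{pi}z^pw^i$$
vanishes at all targets. For $0\le k<N-m-D$, equation (10) gives
$$0=\sum_\ell\alpha_\ell f(z_\ell)w_\ell^kC(z_\ell,w_\ell)=\sum_{p,i}C_{pi}\tilde{\mathbf c}_p[k+i]=\sum_it_i\mathbf u[k+i],$$
with $t_i$ as in (8). Hence $\mathbf u\in\mathcal V(m,D)$. ∎

### C. The Delay Problem

The remaining problem is one-dimensional, and a standard dimension count applies.

**Lemma 3.** *If $3m+4D\le2K$, then for generic $\mathbf G$ no nonzero $\mathbf u\in\mathcal V(m,D)$ satisfies $\mathbf G\mathbf u=\mathbf 0$.*

*Proof.* Taking $U$ monic, the polynomials (8) form a semialgebraic family of real dimension at most $m+2D$. The equations (9) are shifts of a nonzero filter, so they are linearly independent. Their solution space therefore has complex dimension $\min(N,m+D)$.

The unit vectors in $\mathcal V(m,D)$ thus form a semialgebraic set of dimension at most $3m+4D-1<2K$. For each of them, $\mathbf G\mathbf u=\mathbf 0$ imposes $2K$ independent real linear conditions on $\mathbf G$. The set of such pairs $(\mathbf G,\mathbf u)$ has dimension below $2KN$, so its projection to $\mathbf G$ has measure zero. ∎

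## V. Noiseless Recovery

### A. Recovering the Signal

**Theorem 1.** *For all $N$ and $P$, a generic front end is lossless on $\mathcal S(L,a)$ whenever*
$$K\ge3a+\frac{8L}{P}.$$
*It is lossless on $\mathcal F(s)$ whenever $K\ge10s$.*

*Proof.* Suppose two scenes in $\mathcal S(L,a)$ have equal Xamples and different Nyquist data. Their difference is a null scene with nonzero Nyquist data. It has at most $2L$ targets, at most $2a$ of which share a Doppler frequency.

Lemma 1 supplies an annihilating filter with $R=\lfloor4L/K\rfloor<P/2$. Lemma 2 then gives a nonzero $\mathbf u\in\mathcal V(2a,D)$ in the span of the Nyquist data, with $D\le4L/P$. The scene is null, so $\mathbf G\mathbf u=\mathbf 0$. Since $6a+4D\le6a+16L/P\le2K$, this contradicts Lemma 3.

For $\mathcal F(s)$, repeat the argument with $L=sP$ and $a=s$. Now $R\le2P/5$, so $D\le10s/3$ and $6s+4D\le58s/3<2K$. ∎

Within these classes, the Xamples therefore determine everything a Nyquist-rate receiver could compute, including the full matched-filter delay-Doppler map.

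### B. Recovering the Targets

When few targets share a delay, the constant improves and the scene itself is determined. We call a scene *identifiable* if no other scene with at most as many targets has the same Xamples. The competing scene need not obey the bounds $a$ and $b$.

**Theorem 2.** *Let $N\ge2L$ and $K\ge3a$.*

1. *If $P\ge2b+4L/K$, then for generic $\mathbf G$ distinct scenes in $\mathcal S(L,a,b)$ have distinct Xamples.*
2. *If $P\ge2b+(4L/K)(1+3a/K)$, then for generic $\mathbf G$ every scene in $\mathcal S(L,a,b)$ is identifiable.*
3. *If $P\ge2b+(2L/K)(1+3a/K)$, then each fixed scene in $\mathcal S(L,a,b)$ is identifiable for almost every $\mathbf G$.*

*Proof.* Suppose $X\in\mathcal S(L,a,b)$ and a competitor $X'\ne X$ have equal Xamples. Let $Y=X-X'$, and let $n\le 2L$ be its number of targets. Lemma 1 gives a nonzero annihilating filter $q$ for $Y$. In parts 1 and 2 we have $R=\lfloor4L/K\rfloor$. In part 3 we take $X_0=X$ and obtain $R=\lfloor2L/K\rfloor$.

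The scene $Y$ has at most $N$ distinct delays, so the corresponding vectors $\mathbf v(w)$ are independent. Hence (4) holds at each delay separately:
$$\sum_{\ell:\,w_\ell=w}\alpha_\ell q(z_\ell)z_\ell^p=0,\qquad0\le p<P-R.$$
Call a delay *light* if it carries at most $P-R$ targets of $Y$, and *heavy* otherwise. By Vandermonde independence, $q(z_\ell)=0$ for every target at a light delay. These targets therefore occupy $R'\le R$ distinct Doppler frequencies. Let $m_z$ be the number of them at such a frequency $z$, and let $\eta$ be the number of heavy delays.

Reduce the equations $\mathbf y_p=\mathbf 0$ modulo the span of the $\eta$ vectors $\mathbf G\mathbf v(w)$ with $w$ heavy. What remains is a sum of $R'<P$ exponentials in $p$, so the coefficient of each one vanishes. For each $z$, it follows that $\mathbf G$ maps a nonzero combination of $m_z+\eta$ vectors $\mathbf v(w)$ to zero. Lemma 3 with $D=0$ gives
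$$m_z+\eta>2K/3\ge2a.\tag{11}$$

In part 1, each delay of $Y$ carries at most $2b\le P-R$ targets, so $\eta=0$. Also $m_z\le2a$, which contradicts (11).

In parts 2 and 3, $X'$ has no more targets than $X$. At least half the positions of $Y$ are then positions of $X$, so
$$n\le2(\eta b+R'a).\tag{12}$$
If $\eta=0$, this contradicts (11). Suppose $\eta\ge1$. By (11),
$$m_z\ge\max(0,\,2K/3-\eta)\ge2a\Big(1-\frac{3\eta}{2K}\Big).$$
Together with $n\ge\eta(P-R+1)+\sum_zm_z$, this yields
$$n-2(\eta b+R'a)\ge\eta\Big(P+1-2b-R\Big(1+\frac{3a}K\Big)\Big)>0,$$
contradicting (12). ∎

The hypothesis $N\ge2L$ served only to make the vectors $\mathbf v(w)$ independent. It can be dropped if the delays of all scenes considered lie on a common grid of $N$ points.

The requirements on $K$ and $P$ in [1, Theorem 1] are separate. Theorem 2 traces this separation to exact coincidences among the targets. Once $K\ge3a$, and $2b$ pulses are set aside, the sufficient condition involves only the product of channels and pulses.

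### C. Clutter

Because the front end is fixed, filtering along the pulses commutes with sampling. Suppose clutter with an arbitrary delay profile occupies $r$ known Doppler frequencies $\zeta_1,\dots,\zeta_r$. The filter $\prod_i(z-\zeta_i)$ removes it, along with any target at those frequencies. It multiplies every other amplitude by a nonzero factor. Theorems 1 and 2 then apply to the filtered scene, with $P-r$ in place of $P$.

## VI. Minimal Sampling Rates

Each bound below is proved by constructing a null scene with nonzero Nyquist data. Splitting its targets into two groups, and negating one group, gives two scenes with equal Xamples and different Nyquist data.

### A. Arbitrary Front Ends

**Theorem 3.** *Let $K<N$. If some $\mathbf G$ is lossless on $\mathcal S(L,a)$, then*
$$K\ge2a\qquad\text{and}\qquad K+1>\frac{4L}{P+2}.$$
*If some $\mathbf G$ is lossless on $\mathcal F(s)$, then $K+2>4sP/(P+2)$.*

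*Proof.* Choose distinct delays $w_0,\dots,w_K$. There are coefficients $x_i$, not all zero, such that $\mathbf u=\sum_ix_i\mathbf v(w_i)$ satisfies $\mathbf G\mathbf u=\mathbf 0$. Since $K+1\le N$, we have $\mathbf u\neq\mathbf 0$. Placing these targets at one Doppler frequency shows that losslessness requires $K+1>2a$.

Next put $p_0=\lfloor P/2\rfloor$ and $B=p_0+1$, and let $K'$ be the even number among $K+1$ and $K+2$. At each delay $w_i$ with $x_i\ne0$, place $B$ targets with
$$z_{im}=e^{j2\pi(i+K'm)/(K'B)},\qquad\alpha_{im}=x_iz_{im}^{-p_0}/B,\qquad0\le m<B.$$
The only $p\in[0,P)$ congruent to $p_0$ modulo $B$ is $p_0$ itself. Hence $\mathbf c_{p_0}=\mathbf u$ and all other $\mathbf c_p$ vanish, so the scene is null.

Its Doppler frequencies are distinct. Losslessness on $\mathcal S(L,a)$ therefore requires $(K+1)B>2L$. If instead we split by the parity of $i$, the frequencies in each group lie among $K'B/2$ equally spaced points. Both groups belong to $\mathcal F(s)$ unless $(K+2)B>2sP$. The claims follow from $B\le(P+2)/2$. ∎

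By Theorems 1 and 3, the least number of channels for $\mathcal S(L,a)$ is of order $\min(N,\,a+L/P)$. For $\mathcal F(s)$, with $N\ge10s$ and $P\ge8s$, it lies between $4s-2$ and $10s$. Compared with the on-grid value $2s$, leaving the grid costs a constant factor, and for $s\ge2$ some cost is unavoidable.

### B. Fourier Coefficients

**Theorem 4.** *Suppose that sampling a set $\kappa$ of $K<N$ Fourier coefficients is lossless on $\mathcal F(1)$. Then $4^K\ge\min(N,P)$. If $\kappa$ is consecutive, then $K>P$.*

*Proof.* Let $\epsilon=e^{j\pi/P}$. For integers $\lambda$ and $r$, consider the $2P$ targets
$$z_\ell=\epsilon^\ell,\qquad w_\ell=\epsilon^{\lambda\ell},\qquad\alpha_\ell=\epsilon^{-r\ell}/(2P),\qquad 0\le\ell<2P.$$
Those with even $\ell$ and those with odd $\ell$ each form a scene in $\mathcal F(1)$. We have $\mathbf c_p[k]=1$ if $p+\lambda k\equiv r\pmod{2P}$, and $\mathbf c_p[k]=0$ otherwise.

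Coefficient $k$ is thus nonzero on some pulse exactly when $\lambda k$ lies, modulo $2P$, in $\mathcal A=\{r-P+1,\dots,r\}$. To contradict losslessness, we need $\lambda$ and $\mathcal A$ for which this holds for some $0\le k<N$ but for no $k\in\kappa$.

Suppose $\kappa$ is consecutive and $K\le P$. Take $\lambda=1$. Let $\mathcal A$ be the $P$ integers immediately after $\kappa$, or immediately before it if $N-1\in\kappa$.

Now let $\kappa$ be arbitrary, and suppose $Q=\min(N,P)>4^K$. Put $\Delta=\lfloor2P/Q\rfloor\ge P/Q$. For each $0\le i<Q$, record which quarter of $[0,2P)$ contains $i\Delta k\bmod2P$, for every $k\in\kappa$. Two indices $i<i'$ have the same record. Let $\lambda$ be the smaller of $(i'-i)\Delta$ and $2P-(i'-i)\Delta$.

Then $P/Q\le\lambda\le P$, and for every $k\in\kappa$ the number $\lambda k$ is at distance less than $P/2$ from a multiple of $2P$. Let $\mathcal A$ be the integers in $[P/2,3P/2)$. No $k\in\kappa$ is mapped into $\mathcal A$. However, $k=\lceil P/(2\lambda)\rceil$ is, and it satisfies $k\le\lceil Q/2\rceil<N$. ∎

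In particular, when $P\ge N$, consecutive coefficients allow no lossless rate reduction on $\mathcal F(1)$ at all. Ten generic mixers suffice for the same class.

### C. The Constant in Theorem 2

**Theorem 5.** *Let $n=2\lceil P/3\rceil\lceil3K/4\rceil+P$ and $N\ge2n$. There is a nonempty open set of front ends, each of which gives equal Xamples for two distinct scenes in $\mathcal S(\lceil n/2\rceil,1,1)$.*

*Proof.* Put $\mathbf e(\psi)=(e^{j\psi(p-(P-1)/2)})_{p=0}^{P-1}$. This vector and its derivative lie in the real subspace $\mathcal R$ of conjugate-symmetric vectors, and $\mathbb C^P=\mathcal R\oplus j\mathcal R$. After absorbing phases into the amplitudes, the matrix of Xamples is
$$\mathbf Y=\sum_{\ell=1}^n\alpha_\ell\,\mathbf g(\phi_\ell)\,\mathbf e(\psi_\ell)^T,\qquad\mathbf g(\phi)=\mathbf G\mathbf v(e^{j\phi}).$$
Fix distinct delays and distinct Doppler frequencies, and set $\alpha_\ell=1$. Since $N\ge2n$, Hermite interpolation lets us prescribe all $\mathbf g(\phi_\ell)$ and $\mathbf g'(\phi_\ell)$. We choose them so that $\mathbf Y=\mathbf 0$ and the real derivative of $\mathbf Y$ with respect to the scene is onto.

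Let $t=\lceil P/3\rceil$ and $K_1=\lceil3K/4\rceil$. To each row $i\le K_1$ assign $2t$ targets, half with $\mathbf g(\phi_\ell)=\mathbf 1_i$ and half with $\mathbf g(\phi_\ell)=j\mathbf 1_i$. Their $2t$ vectors $\mathbf e(\psi_\ell)$, together with any $t$ of the derivatives $\mathbf e'(\psi_\ell)$, span $\mathcal R$. This is the confluent Vandermonde property, since $3t\ge P$. The amplitude and Doppler derivatives therefore span both $\mathcal R$ and $j\mathcal R$ in row $i$.

For each remaining row $i$, choose $2P$ of these targets. Give half of them $\mathbf g'(\phi_\ell)=\mathbf 1_i$ and half $\mathbf g'(\phi_\ell)=j\mathbf 1_i$. Their delay derivatives span row $i$. The choices for different rows can be disjoint, because $2P(K-K_1)\le KP/2\le2tK_1$.

The last $P$ targets have vectors $\mathbf e(\psi_\ell)$ that form a basis of $\mathbb C^P$. Choose their $\mathbf g(\phi_\ell)$ so that $\mathbf Y=\mathbf 0$. By the implicit function theorem, every nearby front end has a nearby null scene, still with distinct delays and distinct Doppler frequencies. Split it into two groups of at most $\lceil n/2\rceil$ targets. ∎

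Since $\lceil n/2\rceil=KP/4+O(K+P)$, the constant $4$ in parts 1 and 2 of Theorem 2 cannot be lowered. The constant $2$ in part 3 matches the count of $4L$ real unknowns against $2KP$ real samples.

## VII. Comparison to Previous Approaches

### A. Guarantees Without Separation

The $4L^2$ bound of [1], surveyed with its extensions in [5], concerns unrestricted scenes. For restricted scenes, the closest guarantees we know are the following.

- Delay-first recovery [3] uses $P\ge2b$, with $K$ at least twice the number of distinct delays.
- Doppler-first recovery [4] allows a general fixed front end, but needs more pulses than distinct Doppler frequencies.
- The construction of [7, Theorem 8] has $K=O(a)$ and about $2L$ pulses.
- For consecutive coefficients and distinct frequencies in each dimension, [6] proves uniqueness when $K+P\ge2L+1$.

For scenes with distinct delays and Doppler frequencies, all of these reach only $L=O(K+P)$. With consecutive coefficients this limit is real. The construction in Theorem 4, with $\lambda=1$ and modulus $K+P$ in place of $2P$, gives a null scene of $K+P$ targets. Theorems 1 and 2 reach $L$ of order $KP$.

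As an example, take $N=2000$, $K=200$ and $P=100$, as in the simulations of [1]. The conditions $K,P\ge2L$ allow 50 targets, and the condition of [6] allows 149. Theorem 2 identifies every scene of 1000 targets in which at most 30 share a delay or a Doppler frequency. Theorem 1 gives lossless sampling for scenes of 2000 targets with at most 20 per focus zone.

### B. Generic, Separated and Gridded Scenes

Identifiability of order $KP$ targets is known for almost every scene [8]. It is also known for scenes separated at scale $\tau/K$ in delay or $1/(P\tau)$ in Doppler [9], and there are related results for gridded Kronecker models [10]. Theorem 1 instead uses one front end for all scenes in the class, with targets arbitrarily close in both coordinates.

### C. Origins of the Method

Dimension counts such as Lemma 3 are standard in array processing [12]; see [13] for a recent use with one compressed tone. A direct count does not prove Theorem 1. A fixed null scene imposes $2K\operatorname{rank}[\mathbf c_0,\dots,\mathbf c_{P-1}]\le2KN$ real conditions on $\mathbf G$, whereas the number of scene parameters grows without bound with $P$. Lemma 1 overcomes this by counting over all shifted windows.

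The idea of differentiating a family with respect to generic data is borrowed from work of Ein and Lazarsfeld [14] and Xu [15] on curves through general points. The windows and conjugate reversal are those of forward-backward smoothing [16], applied here to derivatives. The auxiliary polynomial in Lemma 2 is an interpolation step of the kind used in [17], and Theorem 4 uses Dirichlet's pigeonhole argument.

## VIII. Conclusion

The rate suggested by Doppler focusing is correct off the grid, up to a constant factor, provided the front end mixes the Fourier coefficients. A generic fixed bank of $10s$ mixers preserves the Nyquist-rate signal of every scene with at most $s$ targets per focus zone, and no selection of a bounded number of Fourier coefficients does so. When few targets share a delay or a Doppler frequency, and the bandwidth is sufficient, about $4L$ samples identify all scenes.

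The best coefficient of $L/P$ in Theorem 1 lies between $4$ and $8$ and remains undetermined. Explicit front ends and efficient recovery at these rates are also open.

## References

[1] O. Bar-Ilan and Y. C. Eldar, "Sub-Nyquist radar via Doppler focusing," *IEEE Trans. Signal Process.*, vol. 62, no. 7, 2014; arXiv:1211.0722.

[2] K. Gedalyahu, R. Tur, and Y. C. Eldar, "Multichannel sampling of pulse streams at the rate of innovation," *IEEE Trans. Signal Process.*, vol. 59, no. 4, 2011.

[3] W. U. Bajwa, K. Gedalyahu, and Y. C. Eldar, "Identification of parametric underspread linear systems and super-resolution radar," *IEEE Trans. Signal Process.*, vol. 59, no. 6, 2011.

[4] S. Chen, F. Xi, and Z. Liu, "A general and yet efficient scheme for sub-Nyquist radar processing," arXiv:1707.08279.

[5] D. Cohen and Y. C. Eldar, "Sub-Nyquist radar systems: Temporal, spectral and spatial compression," arXiv:1807.11542.

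[6] N. D. Sidiropoulos, "Generalizing Carathéodory's uniqueness of harmonic parameterization to N dimensions," *IEEE Trans. Inf. Theory*, vol. 47, no. 4, 2001.

[7] B. Diederichs, M. N. Kolountzakis, and E. Papageorgiou, "How many Fourier coefficients are needed?" arXiv:2107.10348.

[8] T. Jiang, N. D. Sidiropoulos, and J. M. F. ten Berge, "Almost-sure identifiability of multidimensional harmonic retrieval," *IEEE Trans. Signal Process.*, vol. 49, no. 9, 2001.

[9] E. J. Candès and C. Fernandez-Granda, "Towards a mathematical theory of super-resolution," *Commun. Pure Appl. Math.*, vol. 67, no. 6, 2014.

[10] I. Roth, A. Flinth, R. Kueng, J. Eisert, and G. Wunder, "Hierarchical restricted isometry property for Kronecker product measurements," arXiv:1801.10433.

[11] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998, Chs. 2, 4, 6 and 7.

[12] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, 1989.

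[13] A. Rasooli, "Compressed single-tone frequency estimation with unknown complex gain: Singular rates and global identifiability," arXiv:2608.30623.

[14] L. Ein and R. Lazarsfeld, "Seshadri constants on smooth surfaces," *Astérisque*, vol. 218, 1993.

[15] G. Xu, "Curves in $\mathbb P^2$ and symplectic packings," *Math. Ann.*, vol. 299, 1994.

[16] S. U. Pillai and B. H. Kwon, "Forward/backward spatial smoothing techniques for coherent signal identification," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 1, 1989.

[17] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *J. Complexity*, vol. 13, no. 1, 1997.
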